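# One Joint Model for All Prediction Tasks at Once: Fast Rates under Misspecification on Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a probabilistic model is misspecified, different prediction tasks favor different parameters, and the usual advice is to train separately for each task. We show that on a finite space, a single joint distribution can match the best candidate predictor on every task simultaneously, at the fast rate. With high probability, its largest excess log-loss over $M$ task–predictor pairs is $\tilde O(\log^2|\mathcal Z|\cdot\log M/n)$, where $\mathcal Z$ is the space and $n$ is the number of i.i.d. examples. Tasks may condition on some variables and sum out others, and the data distribution is arbitrary.

For a Lipschitz parametric model with bounded parameters and log-probabilities, this covers all conditional queries. If that model is well-specified, the same estimator returns a rounding of the generative maximum likelihood estimate with high probability. For tasks that sum out no variables, we remove the dependence on $|\mathcal Z|$ and give lower bounds that match in stated ranges of $n$ and $M$. The estimators may leave the model, and their running time is polynomial in $|\mathcal Z|$, not in $\log|\mathcal Z|$.

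## 1. Goal: one model for many prediction tasks

A joint distribution can answer any question about its variables by conditioning. We would like to fit one distribution that answers each question as well as a model trained for that question alone.

**Approaches.** Generative training, discriminative training and pseudolikelihood [Besag, 1975] are instances of composite likelihood [Lindsay, 1988]. Hybrid criteria interpolate between them [Bouchard & Triggs, 2004; McCallum et al., 2006].

**Existing intuitions.** Following Ng and Jordan [2002], Liang and Jordan [2008] compared these estimators asymptotically. When the model is correct, generative training is best. When it is wrong, the estimator trained on the test criterion has excess risk $O(1/n)$. The others in general converge at rate $n^{-1/2}$, to limits that can be worse. One therefore seems to need to know both the task and whether the model is correct.

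**General result.** On a finite space, one joint distribution attains the rate $\tilde O(1/n)$ on all tasks at once, with logarithmic dependence on their number (Theorem 1). Here $\tilde O$ hides powers of $\log n$ and $\log\log|\mathcal Z|$.

**Specific conclusions.**

- Consider a Lipschitz model with $d$ bounded parameters, $\ell$ discrete variables, and log-probabilities of order $\ell$. Up to logarithmic factors, the excess risk is $O(\ell^2(\ell+d)/n)$ on all conditional queries simultaneously. If the model is correct, the estimator agrees with the generative estimator up to rounding, with high probability (Corollary 1).
- For composite likelihood tasks, which sum out no variables, the optimal simultaneous excess risk at constant confidence has order $(\log M)^2/n$ when $\log M\le n\le M$. The optimal expected excess risk per task is $(1+o(1))(\log M)/n$ as $M\to\infty$ with $n\ge\log_2M$ (Theorems 3 and 4).

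**Related work.** For one task, fast rates come from aggregation [Yang, 2000; Audibert, 2007]. Omnipredictors serve many losses for a fixed input and label [Gopalan et al., 2022; Okoroafor et al., 2025]. Farina and Perdomo [2026] construct outcome-indistinguishable generative models online. In our problem the inputs and labels change with the task, and all answers must be conditionals of one distribution.

Two results are closest to ours. Chernov and Vovk [2009] obtain online regret $\log M$ against experts who each use their own mixable proper loss. That gives a sequence of forecasts, and different tasks can be served well by different members of the sequence. Takabatake and Akaho [2021] show that the stationary distribution of a dependency network [Heckerman et al., 2000] matches its local conditionals in a weighted average over sites. Neither gives one distribution that is good for every task. Techniques taken from other work are credited where they are used.

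## 2. Tasks, neighborhoods and excess risk

Let $\mathcal Z$ be a finite set with at least two elements, and let $u$ be the uniform distribution on it. We observe $n$ independent examples from an arbitrary distribution $P$ on $\mathcal Z$. For a measure $\mu$, write $\mu f=\sum_z\mu(z)f(z)$. The letter $C$ denotes absolute constants.

A **task** is a pair of functions $(x,y)$ on $\mathcal Z$: predict $y(z)$ from $x(z)$. A **candidate** is a task together with a conditional distribution $g(y\mid x)$ that is positive exactly on the values of $y$ compatible with $x$.

Fix candidates $m=1,\dots,M$. Several may share a task, and they need not be consistent with one another. For a positive joint distribution $q$, put
$$g_m(z)=g_m(y_m(z)\mid x_m(z)),\qquad q_m(z)=q(y_m(z)\mid x_m(z)).$$
The **excess risk** of $q$ relative to candidate $m$ is
$$\mathcal E_m(q)=P\log(g_m/q_m).$$
It can be negative. Grouping points by the value of $(x_m,y_m)$ gives
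$$\sum_z q(z)\,\frac{g_m(z)}{q_m(z)}=1.\tag{1}$$

A **composite likelihood task** is one in which $(x(z),y(z))$ determines $z$. Then $q_m(z)=q(z)/q(r_m(z))$, where $r_m(z)=\{z':x_m(z')=x_m(z)\}$ is a neighborhood in the sense of Liang and Jordan. Joint likelihood, conditional likelihood and the components of pseudolikelihood have this form. Predicting one tag of a sentence, or predicting with missing inputs, does not.

**The estimator must be allowed to leave the model.** Let $p_\theta(z)\propto e^{\theta(z_1+z_2)}$ on $\{\pm1\}^2$ with $|\theta|\le1$, and let $P$ be the point mass at $(+,-)$. For each of the tasks $z_1\mid z_2$ and $z_2\mid z_1$, some $\theta$ has risk $\log(1+e^{-2})<0.13$.

By Cauchy–Schwarz, any mixture $q$ of the $p_\theta$ satisfies $q(+,+)q(-,-)\ge q(+,-)^2$. So it has risk at least $\log2$ on one of the two tasks. Every parameter estimate and every Bayesian predictive distribution therefore has excess risk above $1/2$ on one task, for every $n$.

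**Two inequalities.** We compare a predictor with the midpoint between it and a candidate. This device is familiar from high-probability aggregation [Audibert, 2007; van der Hoeven et al., 2023].

**Lemma 1.** *Let $B\ge\log2$, $\kappa=1/(8+4B)$, $s\le B$, and $f=\log\frac{1+e^s}{2}$. Then $|f|\le B$ and*
$$s\le2(f-\kappa f^2),\qquad \log\frac{1+e^f}{2}\ge\frac{f+\kappa f^2}{2}.$$

*Proof.* Let $\psi(t)=\log\cosh(t/2)$, so that $\log\frac{1+e^t}{2}=t/2+\psi(t)$. Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\psi(t)\ge t^2/(8+4|t|)$.

The number $f$ lies between $0$ and $s$ and is at least $-\log2$. Hence $|f|\le B$ and $\psi(s)\ge\psi(f)\ge\kappa f^2$. Use the identity at $t=s$ and at $t=f$. ∎

## 3. Overview of the analysis

**Theorem 1 (all tasks at once).** *Let $\varepsilon,\delta\in(0,1/2)$, let $q_0$ be a fixed positive distribution on $\mathcal Z$, and let $D\ge\log\frac{1}{\varepsilon\min_zq_0(z)}$. Suppose that*
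$$n\ge \frac{C\,D^2\,\log^5(D/\varepsilon)\,\log(M/\delta)}{\varepsilon}.$$
*There is a deterministic estimator $\hat q$ such that, for every $P$, the following hold with probability at least $1-\delta$:*

1. *$\mathcal E_m(\hat q)\le\varepsilon$ for all $m=1,\dots,M$.*
2. *If $\mathrm{KL}(P\|q_0)\le\varepsilon/24$, then $\hat q=q_0$.*

For $q_0=u$ we can take $D=\log(|\mathcal Z|/\varepsilon)$.

**Intuition.** Suppose $q$ loses to a candidate on some task. Factor $q$ as $q(x)\,q(y\mid x)\,q(z\mid x,y)$ and move the middle factor toward the candidate. This may hurt other tasks, but it lowers $\mathrm{KL}(P\|q)$, so it can happen only $O(D/\varepsilon)$ times. The same kind of potential argument underlies multicalibration [Hébert-Johnson et al., 2018].

**The issue: $n^{-1/2}$ or $n^{-1}$?** Each repair needs about $1/\varepsilon$ examples to detect. Fresh examples for each repair, or a union bound over all repair sequences, would cost $1/\varepsilon^2$ in total. Averaging the iterates of an online algorithm is not justified either, because $\mathcal E_m$ is in general convex neither in $q$ nor in $\log q$.

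We therefore reuse the sample through a hierarchy of holdout blocks. Each block corrects the overfitting of the previous one and needs at most half as many corrections. After logarithmically many blocks, no corrections are needed.

**Agenda.**

1. Reusing the sample (Section 4).
2. Arbitrary tasks (Section 5).
3. Parametric models, misspecified and well-specified (Section 6).
4. Composite likelihood tasks (Section 7).

## 4. Reusing the sample

An *analyst* is a deterministic procedure that asks at most $k$ queries $f:\mathcal Z\to[-1,1]$. Each query may depend on the earlier answers.

**Theorem 2.** *Let $\xi,\delta\in(0,1/2)$ and $G=\log(|\mathcal Z|/\xi)$. Suppose that $n\ge C\,G\log^5(G/\xi)\log(k/\delta)/\xi$. There is a deterministic mechanism such that, for every $P$ and every analyst, with probability at least $1-\delta$ every query $f$ receives an answer $a$ with*
$$|a-Pf|\le Pf^2+\xi.$$

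The second-moment term is what permits a sample size of order $1/\xi$. An additive error of $\xi$ would cost $1/\xi^2$ even for one query.

The proof uses multiplicative updates for query answering [Hardt & Rothblum, 2010] and the counting of sparse holdout records [Dwork et al., 2015; Blum & Hardt, 2015]. Feldman and Steinke [2018] give variance-sensitive answers with a sample size polynomial in $k$.

Scaling the queries shows that Theorem 2 gives additive accuracy $\alpha$ at a cost of order $\alpha^{-2}$, up to logarithms. This is consistent with the $\alpha^{-3}$ lower bound of Lyu and Talwar [2024], which concerns mechanisms that are also accurate on the entire sample.

### 4.1 The mechanism

For an integer $L\ge2$, set
$$\tau=\frac1L,\qquad \eta=\frac1{8L},\qquad \nu=\frac{\xi}{3L},\qquad \gamma=\frac{\eta\nu}{5},$$
$$H=2\log\frac{2|\mathcal Z|}{\gamma},\qquad \bar N=\Big\lceil\frac{H+2}{\eta\nu}\Big\rceil .$$
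Take the least $L$ with $2^{L-1}>\bar N$. Then $L=O(\log(G/\xi))$ and $H=O(G)$. Also set
$$K=k+L\bar N,\qquad \Lambda=\log\frac{8KL}{\delta},\qquad \lambda=\frac{\tau}{5H},\qquad b=\Big\lceil\frac{5\Lambda}{\lambda\eta\nu}\Big\rceil .$$

Use $L$ disjoint blocks of $b$ examples, with empirical distributions $P_1,\dots,P_L$. This requires $O(HL^4\Lambda/\xi)$ examples. Since $\Lambda=O(L+\log(k/\delta))$, the hypothesis of the theorem supplies them. Put $P_0=u$.

The mechanism has levels $0,\dots,L$. Every answer returned by level $j$ will satisfy
$$|a-P_jf|\le\kappa_jP_jf^2+\xi_j,\tag{2}$$
where $\kappa_j=4j\eta$, $\xi_0=0$ and $\xi_j=(1+\tau)\xi_{j-1}+\nu$. In particular, $\kappa_L=1/2$ and $\xi_L\le(e-1)L\nu$.

Level $0$ returns $uf$ exactly. Each level $j\ge1$ maintains its own function $h:\mathcal Z\to\mathbb R$, which starts at zero and persists between queries. Let $w(s)=\min\{e^s,1+\tau\}$. On a query $f$, level $j$ proceeds as follows.

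1. **Propose.** Ask level $j-1$ the query $f\,w(h)/(1+\tau)$ and receive $a'$. Set $a=(1+\tau)a'+\gamma\,u(e^hf)$.
2. **Check.** If (2) holds, return $a$.
3. **Correct.** Otherwise let $\sigma=\operatorname{sign}(P_jf-a)$ and $v=\sigma f-\kappa_{j-1}f^2$. Replace $h$ by $h+\log(1+\eta v)$ and go to step 1.

The analyst talks to level $L$. Block $j$ influences the execution only through the outcomes of the checks at level $j$: pass, fail with $\sigma=+1$, or fail with $\sigma=-1$.

### 4.2 Each correction makes progress

Let $W(s)=\int_0^sw(t)\,dt$, and define
$$\Phi_j(h)=P_jh-P_{j-1}W(h)-\gamma\,u(e^h-1).$$

**Lemma 2.** *For every sample and every sequence of queries, each correction at level $j$ increases $\Phi_j$ by at least $\eta\nu$. Moreover, $h\le H$ at all times, and the level makes at most $\bar N$ corrections.*

*Proof.* By induction, level $j-1$ always returns an answer, and that answer satisfies (2). Define the nonnegative measure
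$$\mu(z)=P_{j-1}(z)\,w(h(z))+\gamma\,u(z)\,e^{h(z)}.$$
Since $w^2/(1+\tau)\le w$, the proposal satisfies
$$|a-\mu f|\le\kappa_{j-1}\,\mu f^2+(1+\tau)\xi_{j-1}.$$
If the check fails, then $\sigma(P_jf-a)>\kappa_jP_jf^2+\xi_j$. Combining these two inequalities gives
$$P_j(\sigma f-\kappa_jf^2)-\mu v>\nu.\tag{3}$$

We have $w(s+t)\le w(s)e^t$ for $t\ge0$, and the reverse inequality for $t\le0$. Therefore, for all real $s$ and $t$,
$$W(s+t)-W(s)\le w(s)(e^t-1).$$
So the correction increases $\Phi_j$ by at least $P_j\log(1+\eta v)-\eta\,\mu v$. Since $|v|\le2|f|$ and $|\eta v|\le1/2$,
$$\log(1+\eta v)\ge\eta v-\eta^2v^2\ge\eta(\sigma f-\kappa_jf^2).$$
By (3), the increase is at least $\eta\nu$.

As $\Phi_j(0)=0$, the potential stays nonnegative. Let $s=\max h$. Since $W\ge-1$ and $\gamma\le1$,
$$0\le\Phi_j(h)\le s+2-\gamma e^s/|\mathcal Z|.$$
If $s\ge0$, then $s+2\le2e^{s/2}$, which gives $s\le H$. Thus $\Phi_j\le H+2$ in all cases, and there are at most $\bar N$ corrections. In particular, level $j$ always returns an answer. ∎

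The number of checks at a level is the number of queries it receives plus the number of its corrections. It is also the number of queries it sends down. Hence every level makes at most $K$ checks.

### 4.3 The number of corrections halves

**Lemma 3.** *For $j\ge2$, any fixed function $h\le H$, and $t\ge0$,*
$$\Pr\big[P_jh-P_{j-1}W(h)>t/(\lambda b)\big]\le e^{-t}.$$

*Proof.* We first show that
$$e^{\lambda s}+e^{-\lambda W(s)}\le2\qquad\text{for all }s\le H.\tag{4}$$
For $s\le0$, put $r=1-e^s=-W(s)$. The binomial series gives
$$e^{\lambda s}=(1-r)^\lambda\le1-\lambda r-\lambda(1-\lambda)r^2/2.$$
Also $e^{\lambda r}\le1+\lambda r+\lambda^2r^2$. Since $\lambda\le1/3$, (4) follows.

For $0\le s\le H$, we have $w(s)\ge1+\tau s/H$. So $W(s)\ge s+\tau s^2/(2H)$, and this lower bound is at most $3s/2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$e^{\lambda s}+e^{-\lambda W(s)}\le2-\frac{\lambda\tau s^2}{2H}+\frac{17}{8}\lambda^2s^2\le2.$$

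By independence of the blocks, the AM–GM inequality and (4),
$$\mathbb E\,e^{\lambda b(P_jh-P_{j-1}W(h))}=\big(Pe^{\lambda h}\cdot Pe^{-\lambda W(h)}\big)^b\le1.$$
Markov's inequality finishes the proof. ∎

Let $N_j$ be the total number of corrections at level $j$.

**Lemma 4.** *With probability at least $1-\delta/2$, we have $N_j\le N_{j-1}/2$ for all $j=2,\dots,L$.*

*Proof.* The *record* of a level is the sequence of its check outcomes, padded with passes to length $K$. At most $(2K)^N$ records contain exactly $N$ failures.

Fix $j$ and condition on all blocks except $j-1$ and $j$. Two values of these blocks that produce the same pair of records at levels $j-1$ and $j$ produce the same execution, by induction on its steps. So each attainable pair of records determines the final function $h$ at level $j$. By Lemma 2, this function satisfies $h\le H$.

For a pair with $N'$ and $N$ failures, apply Lemma 3 to the corresponding $h$ with $t=(N+N'+1)\Lambda$. The total failure probability is at most
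$$\sum_{N,N'\ge0}(2K)^{N+N'}e^{-(N+N'+1)\Lambda}\le4e^{-\Lambda}\le\frac{\delta}{2L}.$$
Outside this event, the actual final function $h$ satisfies
$$N_j\,\eta\nu\le\Phi_j(h)\le\gamma+\frac{(N_j+N_{j-1}+1)\Lambda}{\lambda b}\le\frac{\eta\nu}{5}(N_j+N_{j-1}+2).$$
Hence $4N_j\le N_{j-1}+2$. If $N_{j-1}\ge2$, this gives $N_j\le N_{j-1}/2$. Otherwise it gives $N_j=0$. Take a union bound over $j$. ∎

*Proof of Theorem 2.* On the event of Lemma 4, $N_L\le\bar N/2^{L-1}<1$. The execution then coincides with a modified execution in which level $L$ returns every proposal without checking it. The at most $k$ queries of the modified execution are independent of block $L$.

Condition on the other blocks. For one such query $f$ and a sign $\sigma$, let $v=\sigma f+f^2/2$. Then $|v|\le\frac32|f|$, so
$$Pe^{v/5}\le\exp\Big(\frac{Pv}{5}+\frac{Pv^2}{25}\Big)\le\exp\Big(\frac{\sigma Pf+Pf^2}{5}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-2ke^{-\Lambda}\ge1-\delta/2$, all these queries and signs satisfy
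$$P_Lv\le\sigma Pf+Pf^2+5\Lambda/b.$$
By (2) with $\kappa_L=1/2$, we have $\sigma a\le P_Lv+\xi_L$. Finally,
$$\xi_L+5\Lambda/b\le(e-1)L\nu+\nu\le\xi.\qquad∎$$

## 5. Arbitrary tasks

We now prove Theorem 1.

**Estimator.** Set
$$\rho=\frac{\varepsilon}{48},\qquad B=D+\log48,\qquad \kappa=\frac1{8+4B},\qquad T=\Big\lceil\frac{24D}{\varepsilon}\Big\rceil.$$
Run the mechanism of Theorem 2 with $\xi=\kappa\varepsilon/6$ and $k=MT$. Start from $q=q_0$ and repeat the following for at most $T$ rounds.

1. For each $m$, let $f_m=\log\frac{1+g_m/q_m}{2}$. Ask the query $\kappa f_m$, and let $a_m$ be the answer divided by $\kappa$.
2. If $a_m\le\varepsilon/3$ for all $m$, stop.
3. Otherwise take the first $m$ with $a_m>\varepsilon/3$ and update
$$q\leftarrow(1-\rho)\,q\cdot\frac{3+g_m/q_m}{4}+\rho\,q_0.$$

Output the final $q$.

*Proof of Theorem 1.* By (1), each iterate is a probability distribution. Each iterate also satisfies $q_m\ge q\ge\rho q_0\ge e^{-B}$. So Lemma 1 applies pointwise with $s=\log(g_m/q_m)$, and $|\kappa f_m|\le1$.

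In Theorem 2 we have $1/\xi=O(D/\varepsilon)$ and $G=O(D)$. The parameters of Section 4.1 therefore satisfy $H=O(D)$, $L=O(\log(D/\varepsilon))$ and $\Lambda=O(\log(D/\varepsilon)+\log(M/\delta))$. The required $O(HL^4\Lambda/\xi)$ examples are available by assumption. So with probability at least $1-\delta$, in every round and for every $m$,
$$|a_m-Pf_m|\le\kappa Pf_m^2+\varepsilon/6.$$
We work on this event.

Suppose a round updates $q$ to $q'$ using candidate $m$. Then $P(f_m+\kappa f_m^2)>\varepsilon/6$. Since $(3+g_m/q_m)/4=(1+e^{f_m})/2$, Lemma 1 gives
$$\mathrm{KL}(P\|q)-\mathrm{KL}(P\|q')\ge\log(1-\rho)+\tfrac12P(f_m+\kappa f_m^2)>-2\rho+\frac{\varepsilon}{12}=\frac{\varepsilon}{24}.$$
The divergence is nonnegative, which proves part 2. It starts at no more than $D$, so there are fewer than $T$ updates and the procedure stops in step 2.

At that point, Lemma 1 gives for every $m$
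$$\mathcal E_m(q)\le2P(f_m-\kappa f_m^2)\le2(a_m+\varepsilon/6)\le\varepsilon.\qquad∎$$

## 6. Parametric models: misspecified and well-specified cases

Let $\mathcal Z=V^\ell$ for a finite alphabet $V$. Consider a model $\{p_\theta:\theta\in\Theta\}$ such that, for some $R,A\ge1$:

- $\Theta$ is a compact subset of the Euclidean ball of radius $R$ in $\mathbb R^d$;
- $\log p_\theta(z)$ is $R$-Lipschitz in $\theta$ for every $z$;
- $p_\theta(z)\ge e^{-A}$ for all $\theta$ and $z$.

Exponential families with bounded features and parameters qualify. For a bounded-degree Markov random field with bounded potentials and a fixed alphabet, $A=O(\ell)$.

For disjoint $U,O\subseteq\{1,\dots,\ell\}$, let $\mathrm{Risk}_{U\mid O}(q)=-P\log q(z_U\mid z_O)$. Let $\hat\theta_g$ maximize the joint likelihood.

**Corollary 1.** *Let $n\ge3$ and $\delta\in(0,1/2)$, and suppose that*
$$\varepsilon_n:=\frac{C(A+\log n)^2\,\log^5(nA)\,\big(\ell+d\log(Rn)+\log(1/\delta)\big)}{n}<1.$$
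*There is one estimator $\hat q$ with both of the following properties.*

*(a) **Any $P$.** With probability at least $1-\delta$, for all disjoint $U$ and $O$,*
$$\mathrm{Risk}_{U\mid O}(\hat q)\le\min_{\theta\in\Theta}\mathrm{Risk}_{U\mid O}(p_\theta)+\varepsilon_n.$$

*(b) **Well-specified case.** If $P=p_{\theta^*}$ for some $\theta^*\in\Theta$, then with probability at least $1-2\delta$, $\hat q=p_{\tilde\theta}$ for a parameter with $\|\tilde\theta-\hat\theta_g\|\le1/(Rn)$.*

The minimizer in (a) may differ from one query to the next. In (b), take $\delta=1/n$ and a fixed model. Then the parameter of $\hat q$ has the same limiting distribution at scale $n^{-1/2}$ as the generative estimator.

*Proof.* Take a $1/(Rn)$-net $\Theta_n\subseteq\Theta$ with at most $(1+2R^2n)^d$ points. The candidates are the conditionals $p_\theta(z_U\mid z_O)$ with $\theta\in\Theta_n$, so $M\le3^\ell|\Theta_n|$. Let $\tilde\theta$ be a net point nearest to $\hat\theta_g$.

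Run the estimator of Theorem 1 from $q_0=p_{\tilde\theta}$, with accuracy $\varepsilon_n/2$, failure probability $\delta/|\Theta_n|$, and $D=A+\log n$. The hypotheses hold if $C$ is large enough. The starting point depends on the data, but by a union bound, Theorem 1 holds for all starting points in the net simultaneously with probability at least $1-\delta$.

Each log-conditional is $2R$-Lipschitz in $\theta$. Passing from $\Theta_n$ to $\Theta$ therefore costs at most $2/n\le\varepsilon_n/2$, which proves (a).

For (b), let $\Delta(\theta)=1-\sum_z\sqrt{P(z)p_\theta(z)}$. The likelihood ratio of $\tilde\theta$ to $\theta^*$ is at least $e^{-1}$. For a fixed $\theta$, Markov's inequality applied to the square root of the ratio bounds the probability of this event by $e^{1/2-n\Delta(\theta)}$. So with probability at least $1-\delta$,
$$\Delta(\tilde\theta)\le\frac{1/2+\log(|\Theta_n|/\delta)}{n}.$$
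We now use the standard inequality [Birgé & Massart, 1998]
$$\mathrm{KL}(P\|p_\theta)\le\Big(4+2\log\max_z\frac{P(z)}{p_\theta(z)}\Big)\Delta(\theta).$$
It gives $\mathrm{KL}(P\|p_{\tilde\theta})\le(4+2A)\Delta(\tilde\theta)\le\varepsilon_n/48$. Part 2 of Theorem 1 then gives $\hat q=p_{\tilde\theta}$. ∎

## 7. Composite likelihood tasks

### 7.1 Upper bounds

When no variables are summed out, the size of the space drops out of the bounds.

**Theorem 3.** *Suppose all $M$ candidates have composite likelihood tasks.*

*(a) There is an estimator with $\mathbb E\,\mathcal E_m(\hat q)\le\frac{\log M}{n+1}$ for every $m$ and every $P$.*

*(b) For $n\ge2$, there is an estimator such that for every $P$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\max_m\mathcal E_m(\hat q)\le\frac{C\log(Mn)\log(M/\delta)}{n}.$$

The online part of the proof is defensive forecasting [Chernov & Vovk, 2009]. Its fixed point is a stationary distribution, as in Blum and Mansour [2007] and Takabatake and Akaho [2021]. Geometric averaging then produces a single joint distribution.

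*Proof.* For a positive probability vector $\pi$ on the candidates, consider the Markov kernel
$$Q(z,z')=\sum_m\pi_m\,g_m(z')\,\mathbf 1\{z'\in r_m(z)\}.$$
Its support is symmetric, so every state is recurrent and there is a positive stationary distribution $q$. Dividing the stationarity equation by $q(z)$ gives
$$\sum_m\pi_m\,\frac{g_m(z)}{q_m(z)}=1\qquad\text{for all }z.\tag{5}$$

Next, $-\log q_m(z)=\log\sum_{z'\in r_m(z)}q(z')-\log q(z)$ is convex in $\log q$ and is unchanged by rescaling $q$. So the normalized geometric mean $\hat q$ of distributions $q^1,\dots,q^N$ satisfies
$$\mathcal E_m(\hat q)\le\frac1N\sum_{i=1}^N\mathcal E_m(q^i).\tag{6}$$

(a) Start with weights $\omega_m=1$. In round $i$, let $q^i$ satisfy (5) for $\pi\propto\omega$. After seeing the example $z^i$, multiply $\omega_m$ by $g_m(z^i)/q^i_m(z^i)$.

By (5), the total weight stays equal to $M$. Introducing an unobserved independent example $z^{n+1}$, we obtain
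$$\sum_{i=1}^{n+1}\log\frac{g_m(z^i)}{q^i_m(z^i)}\le\log M.$$
Take expectations and apply (6) to $q^1,\dots,q^{n+1}$.

(b) Now use $\pi=(1-\frac1n)\,\omega/\sum_m\omega_m+\frac1{Mn}$. Let $f^i_m=\log\frac{1+g_m/q^i_m}{2}$, and multiply $\omega_m$ by $e^{f^i_m(z^i)}$ in round $i$.

By (5), $g_m/q^i_m\le Mn$, so Lemma 1 applies with $B=\log(Mn)$ and $\kappa=1/(8+4B)$. Also by (5), the total weight grows by a factor of at most $(1-1/n)^{-1}$ per round. Hence $\sum_{i\le n}f^i_m(z^i)\le\log(4M)$.

Since $|\kappa f^i_m|\le1$,
$$Pe^{-\kappa f^i_m}\le\exp\big(-\kappa P(f^i_m-\kappa(f^i_m)^2)\big).$$
The function $f^i_m$ depends only on earlier examples. Iterated conditioning, Markov's inequality and a union bound show that with probability at least $1-\delta$, for all $m$,
$$\sum_{i\le n}P\big(f^i_m-\kappa(f^i_m)^2\big)\le\log(4M)+\frac{\log(M/\delta)}{\kappa}.$$
By Lemma 1, the left side is at least $\frac12\sum_i\mathcal E_m(q^i)$. Apply (6). ∎

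### 7.2 Lower bounds

The lower bounds use only pseudolikelihood tasks, in which one variable is predicted from all the others. There is one candidate per task, so any single task can be matched with no data. The entire cost comes from requiring one joint distribution.

**Theorem 4.** *There are problems of this kind for which every estimator, possibly randomized, satisfies the following for some $P$.*

*(a) If $M=2^k$ and $n\ge k$, then $\max_m\mathbb E\,\mathcal E_m(\hat q)\ge(1-o(1))\frac{\log M}{n}$ as $k\to\infty$, uniformly in $n$.*

*(b) If $M=N^2$ with $N\ge16$, and $n\ge\log M$, then $\max_m\mathcal E_m(\hat q)\ge\frac{\log^2M}{40n}$ with probability at least $2/3$.*

Other values of $M$ are handled by rounding down and adding irrelevant variables.

**Lemma 5.** *Let $q$ be a positive distribution on $\Gamma^N$, where $\Gamma$ is a finite abelian group. Let $J\subseteq\{1,\dots,N\}$ be nonempty, and let $(c_j)_{j\in J}$ be distinct elements of $\Gamma$. Let $\mathrm{Loss}_j$ be the average of $-\log q(y_j\mid y_{-j})$ over all $y$ with $\sum_iy_i=c_j$. Then*
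$$\frac1{|J|}\sum_{j\in J}\mathrm{Loss}_j\ge\log|J|.$$

*Proof.* Let $F(c)$ be the average of $\log q(y)$ over all $y$ with sum $c$. In the normalizer of $q(y_j\mid y_{-j})$, keep only the $|J|$ terms whose sums lie in $\{c_i:i\in J\}$, and apply the AM–GM inequality. This gives
$$\mathrm{Loss}_j\ge\log|J|+\frac1{|J|}\sum_{i\in J}F(c_i)-F(c_j).$$
Average over $j\in J$. ∎

*Proof of Theorem 4.* A *component* consists of a context $a$ and variables $y_j\in\Gamma$, with a known function $c_j(a)$ for each index $j$. Candidate $j$ predicts $y_j$ from all other variables. It gives probability $1-\frac1{100n}$ to the value that makes $\sum_iy_i=c_j(a)$, and spreads the remainder evenly.

Under the distribution $P^j$, the vector $y$ is uniform given $a$ subject to this constraint. Candidate $j$ then has risk at most $\frac1{50n}$. We draw the true index uniformly at random. A lower bound on average over this draw implies one for some fixed $P$.

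(a) Use one component with $\Gamma=\mathbb F_2$, $a,j\in\mathbb F_2^k$, and $c_j(a)=\langle a,j\rangle$. With probability $\beta=(k-k^{2/3})/n$ the context is drawn uniformly, and otherwise it is zero.

By Chebyshev's inequality, the observed contexts span a space of dimension at most $k-k^{2/3}/2$ with probability $1-o(1)$. A new context therefore lies outside their span with probability $(1-o(1))\beta$.

Given the data, $j$ is uniform on an affine subspace. For a context outside the span, the indices in this subspace can be paired so that the two values of $c_j(a)$ in each pair differ. By Lemma 5, the posterior mean loss on the true task at such a context is at least $\log2$. Losses elsewhere are nonnegative. So the expected excess risk on the true task is at least
$$(1-o(1))\beta\log2-\frac1{50n}=(1-o(1))\frac{\log M}{n}.$$

(b) Use $N$ independent components with independent true indices. In each, let $\Gamma=\mathbb Z_N$, $j\in\mathbb Z_N$, $a\in\{0,1\}$ and $c_j(a)=ja$. Let $a=1$ with probability $\beta=(\log N)/(4n)$.

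A given component has $a=0$ in all examples with probability $(1-\beta)^n\ge N^{-1/2}$. So such a component exists with probability at least $1-e^{-\sqrt N}$. Take the first one. Given the data, the estimator's randomness and the other true indices, its true index $j$ is uniform.

Let $J$ be the set of indices $j$ for which, if $j$ were true, the loss of $\hat q$ on task $j$ given $a=1$ would be at most $\frac12\log N$. Lemma 5, averaged over the other components, gives $|J|\le\sqrt N$. Hence, with probability at least $1-e^{-\sqrt N}-N^{-1/2}>2/3$, some task has excess risk at least
$$\frac{\beta\log N}{2}-\frac1{50n}=\frac{\log^2M}{32n}-\frac1{50n}\ge\frac{\log^2M}{40n}.\qquad∎$$

The space in part (b) does not depend on $n$. So the dependence on $n$ in Theorem 1 is optimal up to logarithmic factors.

## 8. Summary

On a finite space, an estimator that may leave the model need not be trained on the test criterion to obtain the fast rate.

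- **Misspecified case.** One joint distribution matches the best candidate on every task simultaneously, at rate $\tilde O(\log^2|\mathcal Z|\cdot\log M/n)$.
- **Well-specified case.** For the parametric models of Section 6, the same procedure returns the rounded generative estimate with high probability.
- **Composite likelihood tasks.** The size of the space is irrelevant, and the rates are sharp in the stated ranges.

Two questions remain open. We do not know whether any dependence on $|\mathcal Z|$ is necessary when tasks sum out variables. Also, our estimators enumerate the space and the candidates, so they do not give an efficient training algorithm for large structured models.

## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*.
- Birgé, L., & Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*.
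- Blum, A., & Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- Blum, A., & Mansour, Y. (2007). From external to internal regret. *JMLR*.
- Bouchard, G., & Triggs, B. (2004). The trade-off between generative and discriminative classifiers. *COMPSTAT*.
- Chernov, A., & Vovk, V. (2009). Prediction with expert evaluators' advice. arXiv:0902.4127.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NIPS*.
- Farina, G., & Perdomo, J. C. (2026). Defensive generation. arXiv:2602.21390.
- Feldman, V., & Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., & Wieder, U. (2022). Omnipredictors. *ITCS*.
- Hardt, M., & Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
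- Hébert-Johnson, Ú., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., & Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*.
- Liang, P., & Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*.
- Lindsay, B. (1988). Composite likelihood methods. *Contemporary Mathematics*.
- Lyu, X., & Talwar, K. (2024). Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
- McCallum, A., Pal, C., Druck, G., & Wang, X. (2006). Multi-conditional learning: generative/discriminative training for clustering and classification. *AAAI*.
- Ng, A. Y., & Jordan, M. I. (2002). On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. *NIPS*.
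- Okoroafor, P., Kleinberg, R., & Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- Takabatake, K., & Akaho, S. (2021). Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871.
- van der Hoeven, D., Zhivotovskiy, N., & Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. Preprint.
- Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics*.
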